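# THE EXPONENT √2 − 1 FOR SECOND-ORDER NECESSARY CONDITIONS IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a weakly efficient point of a $C^{1,1}$ or ℓ-stable function $f:\mathbb R^m\to\mathbb R^n$, the Lagrangian, maximized over the multipliers, has a nonnegative lower second-order derivative along every critical ray. We study this condition for $C^{1,\alpha}$ functions at points where $f'$ has rank $n-1$; the rank restriction is unnecessary when $n=2$. Let the ordering cone be arbitrary and let $m\ge n\ge2$. The values at which the condition fails form an $\mathcal H^{n-1}$-null set for every such function if and only if $\alpha>\sqrt2-1$. Their largest possible Hausdorff dimension is $n-2+\frac{1-\alpha}{\alpha(1+\alpha)}$ for $\sqrt2-1\le\alpha\le1/2$, and there are none for $\alpha>1/2$. For $\alpha<1/2$, the $C^{1,\alpha}$ property cannot be replaced by its pointwise counterpart, and the rank restriction cannot be dropped when $n\ge3$ and $m\ge n+4$.

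## 1. Introduction, notations and preliminaries

Second-order optimality conditions for vector problems with $C^{1,1}$ data were obtained by Ginchev, Guerraggio and Rocca [7]. Bednařík and Pastor [2] showed that they hold under ℓ-stability, a pointwise assumption introduced for scalar functions in [1] and studied further in [6].

For less regular data, the conditions known to us are of two kinds. Some use derivatives of Hadamard type, which let the direction vary [11,13]. Others require finite second-order directional derivatives of the data [8,15]. There are also examples in which sufficient conditions along rays fail at one point of a $C^1$ function, see [8] and [12, Example 6.8].

We ask how far the regularity in the necessary conditions of [2] can be decreased if a small set of efficient values may be excluded. Generic validity of optimality conditions is a classical theme for smooth data [14]. Here we find the exact Hölder exponent and the exact dimension of the excluded set.

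We fix the notation first. Throughout, $n\ge2$, $d=n-1$, norms are Euclidean, and $B(x,r)$ is an open ball. Hausdorff measure and dimension are denoted by $\mathcal H^s$ and $\dim$. A function is of class $C^{1,\alpha}$ if its derivative is locally $\alpha$-Hölder; unless stated otherwise, $0<\alpha<1$. The cone $C\subset\mathbb R^n$ is closed, convex and pointed, with nonempty interior. Its positive polar cone is $C'$, and $\Gamma$ is the set of unit vectors of $C'$.

**Definition 1.1.** Let $f:\mathbb R^m\to\mathbb R^n$.

(a) A point $x$ is a *w-minimizer* (weakly efficient point) if $f(x')-f(x)\notin-\operatorname{int}C$ for all $x'$ near $x$.

(b) It is an *isolated minimizer of second order* if, for some $A>0$ and all $x'$ near $x$,
$$\max_{\xi\in\Gamma}\langle\xi,f(x')-f(x)\rangle\ge A\|x'-x\|^2 .$$

For $f$ differentiable at $x$, the multipliers and the critical directions are the elements of
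$$\Lambda(x)=\{\xi\in\Gamma:\xi f'(x)=0\},\qquad K(x)=\{u:f'(x)u\in-C\}.$$
At a w-minimizer, $\operatorname{Im}f'(x)$ misses $-\operatorname{int}C$, so $\Lambda(x)\ne\emptyset$ by separation. We then put
$$Q(x;u)=\liminf_{t\downarrow0}\frac2{t^2}\max_{\xi\in\Lambda(x)}\langle\xi,f(x+tu)-f(x)\rangle .$$
When the multiplier is unique, this is the lower second-order Peano derivative of the Lagrangian $\langle\xi,f\rangle$.

Let $f''_D(x;u)$ be the set of finite cluster points, as $t\downarrow0$, of
$$2t^{-2}\bigl(f(x+tu)-f(x)-tf'(x)u\bigr).\tag{1.1}$$
The function $f$ is *ℓ-stable* at $x$ if the lower Dini derivatives of $\langle\xi,f\rangle$ at $y$ and at $x$ differ by $O(\|y-x\|)$, uniformly over unit directions and $\xi\in\Gamma$. In that case $f'(x)$ exists and (1.1) is bounded [2, Prop. 2.2 and Lemma 2.3]. Hence
$$Q(x;u)=\min_{y\in f''_D(x;u)}\max_{\xi\in\Lambda(x)}\langle\xi,y\rangle,$$
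and the necessary conditions of [2] take the following form.

**Theorem 1.1** ([2, Thms. 3.2 and 3.3]). Let $f$ be ℓ-stable at a w-minimizer $x$, and let $u\in K(x)$ be a unit vector. Then

(i) $Q(x;u)\ge0$;

(ii) $Q(x;u)>0$ if $x$ is an isolated minimizer of second order.

For $C^1$ functions, a result of Khanh and Tuan has the following consequence along rays.

**Theorem 1.2** ([13], see [2, Thm. 1.3]). Let $f$ be of class $C^1$ near a w-minimizer $x$, and let $u\in K(x)$ be a unit vector. Then $\max_{\xi\in\Lambda(x)}\langle\xi,y\rangle\ge0$ for every $y\in f''_D(x;u)$.

This does not give $Q(x;u)\ge0$. The set $f''_D(x;u)$ can be empty even though the second-order quotient of the Lagrangian is bounded.

**Definition 1.2.** Let $f$ be of class $C^1$. A w-minimizer $x$ is *exceptional* if (i) or (ii) of Theorem 1.1 fails for some unit $u\in K(x)$. It is *regular* if $f'(x)$ has rank $n-1$. We write $E(f)$ for the set of values $f(x)$ at exceptional points, and $E_{\rm reg}(f)$ for the set of values at regular exceptional points.

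The rank $n-1$ is the largest possible at a w-minimizer. If $f'(x)=0$, then $\Lambda(x)=\Gamma$ and Definition 1.1 shows that $x$ is not exceptional. Thus
$$E(f)=E_{\rm reg}(f)\quad\text{when }n=2 .$$
The values of w-minimizers lie on countably many Lipschitz hypersurfaces, so $\mathcal H^{n-1}$ is the natural measure for them.

Put
$$\theta(\alpha)=\frac{1-\alpha}{\alpha(1+\alpha)} .$$
Then $\theta(\sqrt2-1)=1$ and $\theta(1/2)=2/3$. For every cone and all $m\ge n$, Theorems 3.1 and 3.2 and Proposition 3.1 give the following picture.

| Exponent | Largest possible $E_{\rm reg}(f)$ for $f\in C^{1,\alpha}$ |
|---|---|
| $\alpha\le\sqrt2-1$ | positive $\mathcal H^{n-1}$-measure |
| $\sqrt2-1<\alpha\le1/2$ | dimension exactly $n-2+\theta(\alpha)<n-1$ |
| $\alpha>1/2$ | empty |

The exponent $\sqrt2-1$ arises as follows. Along a critical ray, $f$ departs from its linearization by $O(t^{1+\alpha})$. At a typical value, the efficient frontier departs from its tangent plane by about the power $1+\alpha$ of that distance. The resulting error is $o(t^2)$ when $(1+\alpha)^2>2$.

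We call a $C^1$ function *$\alpha$-stable* at $x$ if $\|f'(y)-f'(x)\|=O(\|y-x\|^\alpha)$. This is the Hölder version of ℓ-stability. In Theorem 1.1 the pointwise assumption is as good as the $C^{1,1}$ property. Theorem 3.3 shows that the corresponding replacement is impossible for $\sqrt2-1<\alpha<1/2$.

We end this section by choosing coordinates. The interiors of $C$ and $C'$ meet, since otherwise separation gives $a\ne0$ with $a\in C'$ and $-a\in C$. After a rotation, $\mathbb R^n=\mathbb R^d\times\mathbb R$ and $e=(0,1)$ lies in both interiors. We write $f=(g,h)$ accordingly and put $\mu=\min_{\xi\in\Gamma}\langle\xi,e\rangle>0$. Fix $L\ge1$ with
$$\{(z,s):s\ge L\|z\|\}\subset C\cap C'.\tag{1.2}$$
Testing with $(z/(L\|z\|),1)\in C'$, or with $e$ if $z=0$, we get
$$\max_{\xi\in\Gamma}\langle\xi,(z,s)\rangle\ge\tfrac12\bigl(s+\|z\|/L\bigr)\quad\text{whenever }s+\|z\|/L\ge0.\tag{1.3}$$
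Finally, let $x'$ be near a w-minimizer $x$. By Definition 1.1,
$$f(x')-f(x)\in\tau e-C\ \Longrightarrow\ \tau\ge0,\tag{1.4}$$
and even $\tau\ge A\|x'-x\|^2$ if $x$ is an isolated minimizer of second order.

## 2. Semiconcavity of the efficient frontier

**Definition 2.1.** A Lipschitz function $\psi:\mathbb R^d\to\mathbb R$ is *$\alpha$-semiconcave* with constant $M$ if for each $z$ there is $p\in\mathbb R^d$ such that
$$\psi(z+k)\le\psi(z)+\langle p,k\rangle+M\|k\|^{1+\alpha},\qquad\forall k\in\mathbb R^d.\tag{2.1}$$
Any such $p$ is called a *slope* at $z$.

For background on semiconcavity see [4]. Applying (2.1) at a point of the segment $[a,b]$ gives, for $0\le\tau\le1$,
$$(1-\tau)\psi(a)+\tau\psi(b)\le\psi((1-\tau)a+\tau b)+M\|a-b\|^{1+\alpha}.\tag{2.2}$$

The first lemma bounds the set where $\psi$ falls quickly below its tangent plane. For concave functions, the analogous bound $d-1+\beta$ is due to Buczolich and Seuret [3].

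**Lemma 2.1.** Let $\psi$ be $\alpha$-semiconcave and let $0<\beta<\alpha$. There is a set $N$ with $\dim N\le d-1+\beta/\alpha$ such that, for every $z\notin N$ and every slope $p$ at $z$,
$$\psi(z+k)=\psi(z)+\langle p,k\rangle+o(\|k\|^{1+\beta})\quad\text{as }k\to0 .$$

*Proof.* Fix $R>1$ and $\varepsilon>0$. The positive constants $c_1,c_2,\dots$ may depend on $\psi,d,\alpha,\beta,R,\varepsilon$.

*Step 1.* For $w\ne0$ and $\sigma>0$ let
$$Y(w,\sigma)=\{y\in B(0,R):\psi(y+w)+\psi(y-w)-2\psi(y)\le-\sigma\|w\|\}.$$
We show that its Lebesgue measure satisfies
$$|Y(w,\sigma)|\le c_1\|w\|\,\sigma^{-1/\alpha}.\tag{2.3}$$

Consider a progression $y_i=y+iw$, $i\in\mathbb Z$, with slopes $p_i$ at $y_i$. Put
$$D_i=\frac{\psi(y_{i+1})-\psi(y_i)}{\|w\|},\qquad q_i=\frac{\langle p_i,w\rangle}{\|w\|}.$$
By (2.1), $D_j\le q_j+M\|w\|^\alpha$ and $D_i\ge q_{i+1}-M\|w\|^\alpha$. For $i<j$, adding the two inequalities (2.1) between $y_{i+1}$ and $y_j$ gives $q_j-q_{i+1}\le2M\|y_j-y_{i+1}\|^\alpha$. Therefore
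$$D_j-D_i\le4M\|y_j-y_i\|^\alpha,\qquad i\le j.$$

Let $i_1<\dots<i_J$ be the indices with $y_i\in Y(w,\sigma)$. At each of them $D_i-D_{i-1}\le-\sigma$. The numbers $D_i$ are bounded by the Lipschitz constant of $\psi$. Telescoping and Hölder's inequality give, for $J\ge1$,
$$J\sigma\le2\operatorname{Lip}\psi+4M\sum_{l<J}\|y_{i_{l+1}}-y_{i_l}\|^\alpha\le\bigl(2\operatorname{Lip}\psi+4M(2R)^\alpha\bigr)J^{1-\alpha}.$$
So $J\le c_2\sigma^{-1/\alpha}$. Each line parallel to $w$ thus meets $Y(w,\sigma)$ in a set of length at most $c_2\|w\|\sigma^{-1/\alpha}$. Fubini's theorem gives (2.3).

*Step 2.* For $0<\rho<1$, let $Z_\rho$ consist of those $z\in B(0,R-1)$ having a slope $p$ for which the function
$$\phi(k)=\psi(z+k)-\psi(z)-\langle p,k\rangle$$
satisfies $S:=-\min_{\|k\|\le\rho}\phi(k)\ge\varepsilon\rho^{1+\beta}$. Take such a point $z$, let the minimum be attained at $k_0$, and put $\eta=M(3\rho)^{1+\alpha}$. The function $\phi$ also satisfies (2.2).

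For $\|b\|<\rho$, one of the numbers $\phi(k_0\pm b)$ is at most $-S+\eta$. Hence the set
$$G=\{k\in B(k_0,\rho):\phi(k)\le-S+\eta\}$$
has at least half the measure of $B(k_0,\rho)$. For $\|a\|<\rho/4$, (2.2) gives
$$\phi(a)\ge\tfrac34\phi(0)+\tfrac14\phi(4a)-\eta\ge-S/4-\eta .$$
For such $a$ and for $k\in G$, (2.1) gives $\phi(2a-k)\le\eta$. Put $y=z+a$ and $w=k-a$. Then $\|w\|\le3\rho$ and
$$\psi(y+w)+\psi(y-w)-2\psi(y)=\phi(k)+\phi(2a-k)-2\phi(a)\le-S/2+4\eta .$$
Since $\beta<\alpha$, the right-hand side is at most $-\varepsilon\rho^{1+\beta}/4$ for all small $\rho$, uniformly in $z$. Thus $(y,w)$ belongs to
$$\Omega=\{(y,w):0<\|w\|\le3\rho,\ y\in Y(w,\varepsilon\rho^\beta/12)\}.$$

The map $(a,k)\mapsto(y,w)$ preserves measure. So for each $z\in Z_\rho$, the part of $\Omega$ with $y\in B(z,\rho/4)$ has measure at least $c_3\rho^{2d}$. On the other hand, $|\Omega|\le c_4\rho^{d+1-\beta/\alpha}$ by (2.3). A $\rho$-separated subset of $Z_\rho$ therefore has at most $c_5\rho^{-(d-1+\beta/\alpha)}$ points, and that many balls of radius $\rho$ cover $Z_\rho$.

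*Step 3.* By Step 2, the points belonging to $Z_{2^{-i}}$ for infinitely many $i$ form an $\mathcal H^s$-null set for every $s>d-1+\beta/\alpha$. Let $N$ be the union of these sets over rational $R$ and $\varepsilon$. For $z\notin N$ and any slope at $z$ we get $\phi(k)\ge-o(\|k\|^{1+\beta})$. The upper estimate follows from (2.1). □

Next we place the values of regular w-minimizers on graphs of $\alpha$-semiconcave functions. The construction adapts the usual proof that marginal functions are semiconcave [4].

Let $f=(g,h)$ be of class $C^{1,\alpha}$. Let $U=B(x_0,r)$ and $U_2=B(x_0,2r)$, and suppose that $g'$ is surjective at every point of $\overline{U_2}$. For $x\in\overline{U_2}$ define
$$T(x)=g'(x)^{\top}\bigl(g'(x)g'(x)^{\top}\bigr)^{-1},\qquad\langle p(x),k\rangle=h'(x)T(x)k .$$
Then $f'(x)T(x)k=(k,\langle p(x),k\rangle)$. Suppose also that the set
$$X=\{x\in U:f(x')-f(x)\notin-\operatorname{int}C\ \text{ for all }x'\in U_2\}$$
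is nonempty.

**Lemma 2.2.** There is $M>0$ with the following properties.

(a) For all $x\in U$ and $k\in\mathbb R^d$ there is $x'\in U_2$ with $\|x'-x\|\le M\|k\|$ and
$$f(x)+\bigl(k,\langle p(x),k\rangle+M\|k\|^{1+\alpha}\bigr)\in f(x')+C.$$

(b) For $x\in U$ and $c\in C$ write $f(x)+c=(z_0,s_0)$ and put
$$P_{x,c}(z)=s_0+\langle p(x),z-z_0\rangle+M\|z-z_0\|^{1+\alpha}.$$
Then $\psi=\inf_{x,c}P_{x,c}$ is $\alpha$-semiconcave. For each $x\in X$ we have $\psi(g(x))=h(x)$, and $p(x)$ is a slope at $g(x)$.

*Proof.* (a) Let $M_0\ge1$ bound $\|T\|$, $\|p\|$ and the Hölder constant of $f'$ on $\overline{U_2}$. If $M_0\|k\|<r$, take $x'=x+T(x)k$. Then
$$\|f(x')-f(x)-(k,\langle p(x),k\rangle)\|\le M_0^{2+\alpha}\|k\|^{1+\alpha},$$
and (1.2) gives the claim for $M\ge(L+1)M_0^{2+\alpha}$. Otherwise take $x'=x$. Then (1.2) gives the claim for $M\ge(L+M_0)(M_0/r)^\alpha$.

(b) By (a), the graph of each $P=P_{x,c}$ lies in $f(U_2)+C$. For $\bar x\in X$ this set misses $f(\bar x)-\operatorname{int}C$. So (1.2) gives
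$$P(z)\ge h(\bar x)-L\|z-g(\bar x)\| .$$
Thus $\psi$ is finite, and the choice $P=P_{\bar x,0}$ shows that $\psi(g(\bar x))=h(\bar x)$. The identity
$$P_{x,\,c+(k,L\|k\|)}(z+k)=P_{x,c}(z)+L\|k\|$$
shows that $\psi$ is $L$-Lipschitz.

The gradient of $\|\cdot\|^{1+\alpha}$ is globally $\alpha$-Hölder. Hence there is $M_1\ge M$, common to all the functions $P$, such that
$$\psi(z+k)\le P(z+k)\le P(z)+\langle\nabla P(z),k\rangle+M_1\|k\|^{1+\alpha}.$$
Choose $P_i$ with $P_i(z)\to\psi(z)$. The last inequality for unit vectors $k$ shows that the gradients $\nabla P_i(z)$ are bounded. Any of their cluster points is a slope at $z$ for the constant $M_1$. Finally, $p(\bar x)$ is a slope at $g(\bar x)$ because $\psi\le P_{\bar x,0}$. □

## 3. Optimality conditions

We can now extend Theorem 1.1 to $C^{1,\alpha}$ functions, at regular points and outside a small set of values.

**Theorem 3.1.** Let $f:\mathbb R^m\to\mathbb R^n$ be of class $C^{1,\alpha}$ with $\alpha>\sqrt2-1$. Then
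$$\dim E_{\rm reg}(f)\le n-2+\theta(\alpha)<n-1 .$$

*Proof.* Put $\beta=(1-\alpha)/(1+\alpha)$. Then $(1+\alpha)(1+\beta)=2$ and $\beta/\alpha=\theta(\alpha)<1$.

At a regular w-minimizer $x$, the hyperplane $\operatorname{Im}f'(x)$ does not contain $e$, so $g'(x)$ is surjective. Hence $x$ belongs to the set $X$ of Lemma 2.2 for some ball $U$ with rational centre and radius. Fix such a ball. Let $\psi$ be given by Lemma 2.2 and $N$ by Lemma 2.1. The graph of $\psi$ over $N$ has dimension at most $n-2+\theta(\alpha)$. It therefore suffices to show that a regular point $x\in X$ with $z=g(x)\notin N$ is not exceptional.

Write $p=p(x)$. By regularity, $\operatorname{Im}f'(x)=\{(k,\langle p,k\rangle):k\in\mathbb R^d\}$. So the only multiplier is $\xi/\|\xi\|$, where $\xi=(-p,1)$. For small $v\in K(x)$ put
$$c=-f'(x)v\in C,\qquad(k,s)=f(x+v)+c-f(x).$$
Then $\|k\|=O(\|v\|^{1+\alpha})$ and
$$\Delta(v):=\langle\xi,f(x+v)-f(x)\rangle=s-\langle p,k\rangle .$$

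The function $P=P_{x+v,c}$ is centred at $z+k$, where its value is $h(x)+s$. Since $(1+\alpha)^2>2$,
$$P(z)+P(z+2k)=2h(x)+2s+2M\|k\|^{1+\alpha}=2h(x)+2s+o(\|v\|^2).$$
Since $z\notin N$ and $\|k\|^{1+\beta}=O(\|v\|^2)$,
$$P(z+2k)\ge\psi(z+2k)=h(x)+2\langle p,k\rangle+o(\|v\|^2).$$
Subtracting, we obtain
$$\tau:=P(z)-h(x)\le2\Delta(v)+o(\|v\|^2).$$

Apply Lemma 2.2(a) at $x+v$ with $-k$ in place of $k$, and add $c$. This gives a point $x'=x+v+O(\|v\|^{1+\alpha})$ with $(z,P(z))\in f(x')+C$. Equivalently, $f(x')-f(x)\in\tau e-C$. By (1.4), $\Delta(v)\ge-o(\|v\|^2)$. At an isolated minimizer of second order we get $2\Delta(v)\ge(A-o(1))\|v\|^2$. Taking $v=tu$ proves both conclusions of Theorem 1.1 at $x$. □

Above the exponent $1/2$, the standard argument of correcting the ray already applies. We include it to complete the table.

**Proposition 3.1.** Let $f$ be $\alpha$-stable at a w-minimizer $x$, with $\alpha>1/2$. If $x$ is regular or $C$ is polyhedral, then $x$ is not exceptional.

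*Proof.* Suppose that $\langle\xi,y\rangle\le0$ for all $\xi\in\Lambda(x)$. Then there is $w$ with $y+f'(x)w\in-C$ and $\|w\|\le M\|y\|$, where $M$ does not depend on $y$. In the regular case this follows from $\mathbb R^n=\operatorname{Im}f'(x)\oplus\mathbb Re$. In the polyhedral case, solvability is Farkas' lemma and the estimate is Hoffman's bound [10].

For small $v\in K(x)$ put
$$y=f(x+v)-f(x)-f'(x)v,\qquad\tau=\max_{\xi\in\Lambda(x)}\frac{\langle\xi,y\rangle}{\langle\xi,e\rangle}.$$
Both are $O(\|v\|^{1+\alpha})$. The first paragraph, applied to $y-\tau e$, gives $w=O(\|v\|^{1+\alpha})$ with $y+f'(x)w\in\tau e-C$. By $\alpha$-stability and (1.2),
$$f(x+v+w)-f(x)=f'(x)v+y+f'(x)w+O(\|v\|^{1+2\alpha})\in\bigl(\tau+o(\|v\|^2)\bigr)e-C.$$
The conclusion follows from (1.4), because $\max_{\xi\in\Lambda(x)}\langle\xi,y\rangle\ge\min(\tau,\mu\tau)$. □

The next two theorems show that the exponent and the dimension in Theorem 3.1 are sharp, and that its assumptions are needed. They hold for every cone $C$.

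**Theorem 3.2.** Let $m\ge n$.

(i) There is $f$ of class $C^{1,\sqrt2-1}$ whose w-minimizers form a subspace $V$ of dimension $n-1$. All of them are regular isolated minimizers of second order. Yet at almost every $x\in V$ there is a unit $u\in K(x)$ with $Q(x;u)<0$, and $\mathcal H^{n-1}(E_{\rm reg}(f))>0$.

(ii) For $\sqrt2-1<\alpha\le1/2$ there is $f$ of class $C^{1,\alpha}$ with $\dim E_{\rm reg}(f)=n-2+\theta(\alpha)$.

**Theorem 3.3.** Let $\alpha<1/2$.

(i) For $m\ge n$ there is a $C^1$ function $f$ and a set of regular exceptional points, at each of which $f$ is $\alpha$-stable, whose image has positive $\mathcal H^{n-1}$-measure.

(ii) For $n\ge3$ and $m\ge n+4$ there is $f$ of class $C^{1,\alpha}$ with $\mathcal H^{n-1}(E(f))>0$.

These four assertions are proved in Examples 3.1–3.4, in that order. The first three examples use the same construction. Let $H:\mathbb R^2\to\mathbb R$ be of class $C^1$ with $|\partial_1H|\le M$, let $\kappa>0$, and put $\delta=1/(2LM)$. Write $\hat x=(x_n,\dots,x_m)$ and define
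$$g(x)=\bigl(x_1+|x_n|^{1+\alpha},x_2,\dots,x_{n-1}\bigr),\qquad h(x)=\delta\bigl(H(g_1(x),x_n)+\kappa\|\hat x\|^2\bigr).\tag{3.1}$$
If $H$ is of class $C^{1,\alpha}$, so is $f=(g,h)$. Let $V=\{x:\hat x=0\}$, and let $u^0$ be the $n$-th coordinate vector of $\mathbb R^m$.

**Lemma 3.1.** Let $\bar x\in V$ and $z=\bar x_1$. Suppose that
$$H(z,s)\ge H(z,0),\qquad\forall s\in\mathbb R.\tag{3.2}$$
Then $\bar x$ is a regular isolated minimizer of second order, and $u^0\in K(\bar x)$. If also
$$\liminf_{t\downarrow0}t^{-2}\bigl(H(z+t^{1+\alpha},t)-H(z,0)-\partial_1H(z,0)\,t^{1+\alpha}\bigr)\le-2\kappa,\tag{3.3}$$
then $Q(\bar x;u^0)<0$.

*Proof.* Put $k=g(x)-g(\bar x)$. By (3.2), $H(g_1(x),x_n)\ge H(z,0)-M\|k\|$. Hence
$$h(x)-h(\bar x)+\|k\|/L\ge\|k\|/(2L)+\delta\kappa\|\hat x\|^2 .$$
Near $\bar x$ we have $\|k\|\le1$ and $\|x-\bar x\|\le\|k\|+2\|\hat x\|$. So (1.3) shows that $\bar x$ is an isolated minimizer of second order.

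By (3.2), $\partial_2H(z,0)=0$. Thus
$$f'(\bar x)u=(u_1,\dots,u_{n-1},\delta\,\partial_1H(z,0)u_1).$$
This map has rank $n-1$ and annihilates $u^0$. The multiplier is a positive multiple of $\xi=(-\delta\,\partial_1H(z,0),0,\dots,0,1)$. By (3.3), the lower limit of $t^{-2}\langle\xi,f(\bar x+tu^0)-f(\bar x)\rangle$ is at most $-\delta\kappa$. □

In particular, if (3.2) and (3.3) hold for all $z$ in a set $Z$, then the projection of $E_{\rm reg}(f)$ to $\mathbb R^d$ contains $Z\times\mathbb R^{n-2}$.

In the examples, $t_j=2^{-j!}$ and $j$ runs over the integers $j\ge j_0$, with $j_0$ sufficiently large. We fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[1,2]$ and is supported in $(1/2,3)$. The functions $\chi(\cdot/t_j)$ then have disjoint supports. We use two elementary facts about positive numbers with $\lambda_{j+1}\le\lambda_j/2$.

(F1) Suppose that the derivatives of order $i=0,1,2$ of smooth functions $F_j$ are uniformly $O(\lambda_j^{1+\alpha-i})$. Then $\sum F_j$ has a bounded $\alpha$-Hölder derivative. Indeed, $\sum_j\lambda_j^\alpha\min(1,r/\lambda_j)=O(r^\alpha)$.

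(F2) Let $I$ be a nondegenerate interval. For almost every $z$ we have $z/\lambda_j\in I+2\pi\mathbb Z$ infinitely often. Indeed, by Fatou's lemma such $z$ occupy at least a fixed positive fraction of every interval, so their complement has no density point.

**Example 3.1.** Let $\alpha=\sqrt2-1$. Take the Weierstrass-type function
$$H(z,s)=\varphi(z)=\sum_jt_j^{1+\alpha}\cos(z/t_j).$$
It is of class $C^{1,\alpha}$ by (F1), and (3.2) holds for every $z$. A point outside $V$ is not a w-minimizer: shrinking $\hat x$, and adjusting $x_1$ to keep $g$ fixed, decreases $h$.

By (F2), almost every $z$ satisfies $\sin(z/t_j)\le-1/2$ for infinitely many $j$. For such $j$ put $k=2\pi t_j$ and consider $\varphi(z+k)-\varphi(z)-\varphi'(z)k$. The $j$-th term contributes
$$2\pi t_j^{1+\alpha}\sin(z/t_j)\le-\pi t_j^{1+\alpha}.$$
The other terms contribute, in absolute value, at most
$$k^2\sum_{i<j}t_i^{\alpha-1}+2k\sum_{i>j}t_i^\alpha=o(t_j^{1+\alpha}).$$
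Define $t$ by $t^{1+\alpha}=k$. Since $(1+\alpha)^2=2$, we have $t^2=k^{1+\alpha}$. Hence (3.3) holds with $2\kappa=\pi(2\pi)^{-1-\alpha}$. Lemma 3.1 now proves Theorem 3.2(i).

**Example 3.2.** Let $\sqrt2-1<\alpha\le1/2$ and put
$$\rho_j=t_j^{1+\alpha},\qquad\lambda_j=t_j^{(1-\alpha)/\alpha}=\rho_j^{\theta(\alpha)} .$$
Then $\rho_j\le\lambda_j\le t_j$ and $\lambda_j^\alpha\rho_j=t_j^2$. Define
$$H(z,s)=-\sum_j\lambda_j^{1+\alpha}\sin(z/\lambda_j)\,\chi(s/t_j),\qquad Z=\bigcap_j\bigl(2\pi\lambda_j\mathbb Z+[-\rho_j/2,0]\bigr).$$
Since $\lambda_j\le t_j$, (F1) shows that $H$ is of class $C^{1,\alpha}$. Also $H(\cdot,0)=0$.

For $z\in Z$ we have $\sin(z/\lambda_j)\le0$ for all $j$, which gives (3.2). Modulo $2\pi$, the number $(z+\rho_j)/\lambda_j$ lies between $\rho_j/(2\lambda_j)$ and $1$. Therefore
$$H(z+\rho_j,t_j)\le-\lambda_j^\alpha\rho_j/4=-t_j^2/4,$$
and (3.3) holds with $\kappa=1/8$.

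To estimate $\dim Z$ we use [5, Example 4.6]. Suppose that, in a Cantor construction, each interval of level $j-1$ contains at least $m_j\ge2$ intervals of level $j$, separated by gaps of length at least $\epsilon_j$, where $\epsilon_j$ decreases. Then the limit set has dimension at least
$$\liminf_{j\to\infty}\frac{\log\prod_{i<j}m_i}{-\log(m_j\epsilon_j)} .$$
Inside $Z$ we can take $m_j=\lfloor\rho_{j-1}/(20\lambda_j)\rfloor$ and $\epsilon_j=\lambda_j$. As $\log t_{j-1}/\log t_j\to0$, we have
$$\log m_{j-1}\sim\log(1/\lambda_{j-1}),\qquad-\log(m_j\epsilon_j)\sim\log(1/\rho_{j-1}).$$
So $\dim Z\ge\theta(\alpha)$, and $\dim(Z\times\mathbb R^{n-2})\ge n-2+\theta(\alpha)$. Together with Theorem 3.1 this proves Theorem 3.2(ii).

**Example 3.3.** Let $\alpha<1/2$, $\rho_j=t_j^{1+\alpha}$ and $\nu_j=t_j^{2-\alpha}$. Since $\sum\nu_j/\rho_j=\sum t_j^{1-2\alpha}$ is small, the set
$$Z=\{z\in[0,1]:\operatorname{dist}(z,\rho_j\mathbb Z)\ge\nu_j\text{ for all }j\}$$
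has positive measure. Choose smooth $b_j:\mathbb R\to[0,1]$ that equal $1$ on $\rho_j\mathbb Z$, vanish at distance at least $\nu_j$ from it, and satisfy $|b_j'|\le2/\nu_j$. Put
$$H(z,s)=-\sum_jt_j^2\,b_j(z)\,\chi(s/t_j).$$
Then $H$ is of class $C^1$ with bounded gradient, and $\|\nabla H(z,s)\|=O(|s|^\alpha)$ uniformly in $z$. So the function (3.1) is $\alpha$-stable at every point of $V$.

For $z\in Z$ we have $H(z,\cdot)=0$, which gives (3.2). As $t$ runs over $[t_j,2t_j]$, the point $z+t^{1+\alpha}$ covers an interval of length at least $\rho_j$. For some such $t$ it therefore lies in $\rho_j\mathbb Z$, and then
$$H(z+t^{1+\alpha},t)=-t_j^2\le-t^2/4 .$$
Thus (3.3) holds with $\kappa=1/8$. This proves Theorem 3.3(i).

**Example 3.4.** Let $\alpha<1/2$. It suffices to treat $n=3$ and $m=7$. For larger $n$, append $n-3$ new variables as further components of $g$; any remaining variables are left unused.

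We use the failure of Sard's theorem in low smoothness, discovered by Whitney [16], in the form given by Grinberg [9]. Take the symmetric Cantor set in $[0,1]$ with ratio $r=3^{-2/3}<1/2$. Let $\gamma(0)=0$, and let $\gamma'$ vanish on this set. On each gap of generation $i\ge1$, let $\gamma'$ be a rescaled copy of a fixed smooth bump, with integral $3^{-i}=r^{3i/2}$. Then $\gamma'$ is $\frac12$-Hölder, and $\gamma$ maps the Cantor set onto the middle-thirds set.

Extend $\gamma$ to an even function of period $2$ and put $W(a_1,a_2)=\gamma(a_1)-\gamma(a_2)$. The difference set of the middle-thirds set is $[-1,1]$. Hence $W$ is a periodic $C^{1,1/2}$ function that takes every value of $[-1,1]$ at a critical point.

Write $x=(x_1,a,s)$ with $a\in\mathbb R^2$ and $s=(s',s'')\in\mathbb R^2\times\mathbb R^2$. Put
$$\lambda_j=t_j/j,\quad\rho_j=\lambda_j^{1+\alpha},\quad\sigma_j=\frac{\rho_j^2}{2\lambda_j},\quad\nu_j=t_j^{2/(1+\alpha)},\quad\chi_j(s)=\chi(\|s\|/t_j),$$
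and define
$$g_1(x)=x_1+\sum_j\rho_j\chi_j(s)W(s'/\lambda_j),$$
$$g_2(x)=W(a)+\sum_j\rho_j\chi_j(s)\bigl(\sin(g_1(x)/\lambda_j)+W(s''/\lambda_j)\bigr).$$
As functions of $(g_1,s)$, the terms of each sum have disjoint supports and, by scaling, uniformly $\alpha$-Hölder derivatives. So $g$ is of class $C^{1,\alpha}$.

The function $\Theta_j(z)=z_2-\rho_j\sin(z_1/\lambda_j)$ is $2$-Lipschitz on $\mathbb R^2$. For $t_j\le\|s\|\le2t_j$,
$$\Theta_j(g(x))=F_j(a,s):=W(a)+\rho_jW(s''/\lambda_j).$$
The gradients $\nabla F_j$ have a common $\alpha$-Hölder constant $M$, independent of $j_0$. Let
$$X_j=\{(a,s):\tfrac54t_j\le\|s\|\le\tfrac74t_j,\ \nabla F_j(a,s)=0,\ F_j(a,s)\in\sigma_j\mathbb Z\}.$$
Choose smooth $b_j:\mathbb R^6\to[0,1]$ that equal $1$ on $X_j$, vanish outside its $\nu_j$-neighbourhood, and have derivatives of order $i$ of size $O(\nu_j^{-i})$. Put
$$h(x)=-L^{-1}\sum_jt_j^2\,b_j(a,s).$$
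Since $t_j^2=\nu_j^{1+\alpha}$, the function $h$ is of class $C^{1,\alpha}$ by (F1). Since $\nu_j\le t_j/4$, the terms have disjoint supports. Moreover, $b_j(a,s)\ne0$ implies
$$\operatorname{dist}(\Theta_j(g(x)),\sigma_j\mathbb Z)\le M\nu_j^{1+\alpha}=Mt_j^2.\tag{3.4}$$

Let $Z$ be the set of $z\in[0,1]^2$ such that

- $\operatorname{dist}(\Theta_j(z),\sigma_j\mathbb Z)\ge(M+2)t_j^2$ for all $j$;
- $\cos(z_1/\lambda_j)\ge1/2$ for infinitely many $j$.

The sum $\sum t_j^2/\sigma_j=2\sum j^{1+2\alpha}t_j^{1-2\alpha}$ is small. By Fubini's theorem and (F2), $Z$ has positive measure.

Fix $z\in Z$ and a critical point $a$ of $W$ with $W(a)=z_2$. At $\bar x=(z_1,a,0)$ we have $f(\bar x)=(z,0)$ and $f'(\bar x)u=(u_1,0,0)$. By (3.4), $\|g(x)-z\|\ge t_j^2$ wherever the $j$-th term of $h$ is nonzero. Hence $h(x)+\|g(x)-z\|/L\ge0$ for all $x$, and $\bar x$ is a w-minimizer by (1.3). Every $\xi\in\Lambda(\bar x)$ has $\xi_1=0$ and $\xi_3\ge\mu$.

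Take $j$ with $\cos(z_1/\lambda_j)\ge1/2$. For $|\zeta-z_1|\le\rho_j$ we have $\cos(\zeta/\lambda_j)\ge1/4$, so $\Theta_j(\zeta,z_2)$ covers an interval of length at least $\sigma_j$. Choose such a $\zeta$ with $\Theta_j(\zeta,z_2)\in\sigma_j\mathbb Z$. Then choose $s$ so that $s'/\lambda_j$ and $s''/\lambda_j$ are critical points of $W$ with
$$W(s'/\lambda_j)=(\zeta-z_1)/\rho_j,\qquad W(s''/\lambda_j)=-\sin(\zeta/\lambda_j).$$
These choices of $s$ include a translate of the lattice $2\lambda_j\mathbb Z^4$. For those with $\frac54t_j\le\|s\|\le\frac74t_j$ we have $(a,s)\in X_j$ and $f(z_1,a,s)=(\zeta,z_2,-t_j^2/L)$. Consequently
$$\max_{\xi\in\Lambda(\bar x)}\langle\xi,f(z_1,a,s)-f(\bar x)\rangle<-\frac{\mu}{4L}\|s\|^2 .\tag{3.5}$$

For each $i$, consider the unit vectors $u\in\mathbb R^4$ such that (3.5) holds at $s=tu$ for some $t\in(0,1/i)$. They form an open set, which is dense because $\lambda_j/t_j\to0$. By Baire's theorem, some $u$ belongs to all these sets. The direction $(0,0,u)$ is critical, and $Q(\bar x;(0,0,u))<0$. Thus $Z\times\{0\}\subset E(f)$, which proves Theorem 3.3(ii).

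We close with the consequences for $E(f)$, where no rank assumption is made. For $n=2$ and $m\ge2$, the set $E(f)$ is $\mathcal H^1$-null for every $C^{1,\alpha}$ function exactly when $\alpha>\sqrt2-1$. For a polyhedral cone with $n\ge3$ and $m\ge n+4$, the corresponding statement is true for $\alpha>1/2$ and false for $\alpha<1/2$. We have not settled the size of $E(f)\setminus E_{\rm reg}(f)$ for $n\ge3$ when $\alpha=1/2$, nor for nonpolyhedral cones when $\alpha>1/2$.

## References

[1] D. Bednařík and K. Pastor, On second-order conditions in unconstrained optimization. *Math. Program.* **113** (2008) 283–298.

[2] D. Bednařík and K. Pastor, Decrease of $C^{1,1}$ property in vector optimization. *RAIRO Oper. Res.* **43** (2009) 359–372.

[3] Z. Buczolich and S. Seuret, Multifractal properties of typical convex functions. arXiv:1704.02816.

[4] P. Cannarsa and C. Sinestrari, *Semiconcave functions, Hamilton–Jacobi equations, and optimal control*, Birkhäuser, Boston (2004).

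[5] K. Falconer, *Fractal geometry: mathematical foundations and applications*, 2nd ed., Wiley, Chichester (2003).

[6] I. Ginchev, On scalar and vector ℓ-stable functions. *Nonlinear Anal.* **74** (2011) 182–194.

[7] I. Ginchev, A. Guerraggio and M. Rocca, From scalar to vector optimization. *Appl. Math.* **51** (2006) 5–36.

[8] I. Ginchev and V.I. Ivanov, Second-order optimality conditions for problems with $C^1$ data. *J. Math. Anal. Appl.* **340** (2008) 646–657.

[9] E.L. Grinberg, On the smoothness hypothesis in Sard's theorem. *Amer. Math. Monthly* **92** (1985) 733–734.

[10] A.J. Hoffman, On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49** (1952) 263–265.

[11] V.I. Ivanov, Second-order optimality conditions in cone-constrained vector optimization with arbitrary nondifferentiable functions. arXiv:1411.4382.

[12] V.I. Ivanov, Potentialities of nonsmooth optimization. arXiv:1311.2367.

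[13] P.Q. Khanh and N.D. Tuan, Optimality conditions for nonsmooth multiobjective optimization using Hadamard directional derivatives. *J. Optim. Theory Appl.* **133** (2007) 341–357.

[14] J.E. Spingarn and R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* **4** (1979) 425–430.

[15] N.V. Tuyen, J.-C. Yao, C.-F. Wen and Y.-B. Xiao, On second-order sufficient optimality conditions for $C^1$ vector optimization problems. arXiv:1808.02202.

[16] H. Whitney, A function not constant on a connected set of critical points. *Duke Math. J.* **1** (1935) 514–517.
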